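# Finite-sample optimality of symmetrized empirical estimators for stationary reversible Markov chains

Claude

*Autonomous unpublished manuscript*

Consider $n$ steps of a stationary reversible Markov chain with unknown transition distribution, and the expectation of a function of two successive states. Under a spectral gap condition, the symmetrized empirical estimator is known to be asymptotically efficient. We show that it is nearly optimal for every $n$, without any ergodicity assumption. For square integrable functions we find the smallest variance that unbiased estimators can achieve at a given chain. The variance of the symmetrized estimator exceeds it by at most a factor $1.139\ldots$, and this constant is sharp. Up to a factor 3 in the size of the error, the estimator is also best unbiased for every even convex loss and in every norm, provided that the transition distribution has no atoms off the diagonal or that the competing estimator remains unbiased for functions of reversible chains. For integrable functions and absolute error, it is minimax among all estimators, up to a universal constant, on a fixed neighbourhood of each chain. An example shows that without reversibility no estimator can have any of these properties for all chains.

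*Keywords:* Cramér–Rao bound; local minimax risk; Markov chain Monte Carlo; relative entropy; unbiased estimation

## 1. Introduction

Let $X_0,\dots,X_n$ be observations from a stationary Markov chain with marginal law $\pi(dx)$ and transition distribution $Q(x,dy)$. Assume that the chain is *reversible*, so that the law $m=\pi\otimes Q$ of $(X_0,X_1)$ is symmetric, and that nothing else is known about it. The expectation $mf$ of a function $f(x,y)$ can be estimated by the *symmetrized empirical estimator*

$$E_n^sf=\frac1{2n}\sum_{i=1}^n\{f(X_{i-1},X_i)+f(X_i,X_{i-1})\}.$$

Greenwood and Wefelmeyer (1999) prove that this estimator is asymptotically efficient if the chain is positive Harris recurrent and has a spectral gap.

Such a result concerns runs that are much longer than the relaxation time of the chain. That time is usually unknown, and it may be infinite. For independent observations the optimality of the sample mean needs no limit theorem: by the argument of Halmos (1946) it is the best unbiased estimator, for every sample size and every convex loss. We ask how much of this survives under arbitrarily strong reversible dependence.

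We show that only universal constants are lost. The following statements hold for every $n$ and require no ergodicity.

1. For $f\in L_2(m)$ we calculate the infimum of the variances, at $m$, of all unbiased estimators. The efficiency of $E_n^sf$ relative to this bound is at least $0.877\ldots$, and the constant is sharp (Theorem 1).
2. For every unbiased estimator $T$ and every even convex loss $\ell$,
$$\mathbb E\,\ell\{(E_n^sf-mf)/3\}\le \mathbb E\,\ell(T-mf).$$
Here $f$ may take values in any vector space. We assume that $Q(x,\cdot)$ has no atoms other than $x$, or else that $T$ remains unbiased for functions of reversible chains (Theorem 2).
3. For $f\in L_1(m)$ and absolute error, $E_n^sf$ is minimax among all estimators, up to a universal factor, over the reversible chains with $|dm'/dm-1|\le\frac12$ (Theorem 3).
4. If $E_n^sf\ge a$ has probability $p>0$, then there is a stationary reversible chain with $m'f\ge a$ whose path law has relative entropy at most $(2-1/n)\log(1/p)$ with respect to the true one. The factor is sharp. This gives a lower bound for the tails of every median unbiased estimator (Theorem 4).

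The nonparametric efficiency results for Markov chains that we know of are asymptotic. Penev (1991), Bickel (1993) and Greenwood and Wefelmeyer (1995) treat the unrestricted model. Kessler *et al.* (2001) treat parametric marginals, and Fan and Glynn (2026) treat recursions with unknown noise distribution. Finite-sample results such as those of Lezaud (1998), Wu (2000) and Rudolf (2012) bound the error of the empirical estimator, but do not compare it with other estimators.

The closest precursor of Theorem 1 is due to Chipman *et al.* (1968). They obtain $0.877$ as the least efficiency of the sample mean relative to the best *linear* unbiased estimator, for first-order autoregression with non-negative correlation. The constant is theirs. What we add is that, after symmetrizing, it holds for all reversible chains, all functions of two arguments and all unbiased estimators.

The results apply to Markov chain Monte Carlo with slowly mixing or subgeometric samplers, including cases with no central limit theorem. For example, no thinning, weighting or nonlinear processing of a stationary run can lower the variance of $E_n^sf$ by more than 12.3%, as long as it is unbiased for all reversible chains. Methods whose validity rests on knowledge of $Q$ or $\pi$, such as the usual control variates, belong to smaller models and are not covered.

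Section 2 calculates the information in a finite stretch of the chain and compares it with the variance of $E_n^sf$. Section 3 treats unbiased estimators. Section 4 drops unbiasedness and ends with the non-reversible counterexample. The lemmas are proved in Section 5.

## 2. Perturbing the stationary law

Let the state space $\mathcal X$ be standard Borel, and fix $n\ge1$. Write $\mathcal M$ for the set of symmetric probability measures on $\mathcal X^2$. Each $m=\pi\otimes Q$ in $\mathcal M$ determines a stationary reversible chain. We write $P_m$ for the law of $X_0,\dots,X_n$ and $\mathbb E_m$ for the corresponding expectation.

Put $(Qg)(x)=\int Q(x,dy)g(x,y)$ and $g_s(x,y)=\frac12\{g(x,y)+g(y,x)\}$. A function $r$ of one argument is identified with $(x,y)\mapsto r(y)$. Thus $Qr$ has its usual meaning, and

$$nE_n^sr=\tfrac12\{r(X_0)+r(X_n)\}+\sum_{i=1}^{n-1}r(X_i).\tag{2.1}$$

Let $m'=(1+g)m$ be in $\mathcal M$, with $g$ bounded. Its marginal is $\pi'=(1+Qg)\pi$, and, with $0/0=0$,

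$$\frac{dP_{m'}}{dP_m}=\frac{\prod_{i=1}^n\{1+g(X_{i-1},X_i)\}}{\prod_{i=1}^{n-1}\{1+Qg(X_i)\}}.\tag{2.2}$$

Hence the relative entropy $K$ satisfies

$$K(P_{m'}|P_m)=K(\pi'|\pi)+nK(m'|\pi'\otimes Q).\tag{2.3}$$

Let $G$ be the space of symmetric functions in $L_2(m)$ with mean 0, with inner product $\langle g,e\rangle=m(ge)$. Bounded functions are dense in $G$. For $g\in G$ put $r=Qg$ and $h(x,y)=g(x,y)-r(x)$, and define

$$S_g=\sum_{i=1}^ng(X_{i-1},X_i)-\sum_{i=1}^{n-1}r(X_i)=r(X_0)+\sum_{i=1}^nh(X_{i-1},X_i).\tag{2.4}$$

For bounded $g$, this is the *score* of the family $(1+tg)m$ at $t=0$. The terms on the right are martingale increments, so $S_g$ has mean 0 and variance

$$I_n(g,m)=\pi r^2+n\,mh^2=\langle g,J_ng\rangle .$$

Here

$$J_n=nI-(n-1)C,\qquad (Cg)(x,y)=\tfrac12\{Qg(x)+Qg(y)\}.$$

Since $\langle e,Cg\rangle=\pi(Qe\,Qg)$, the operator $C$ is self-adjoint on $G$, with $0\le C\le I$. Therefore $I\le J_n\le nI$. In particular, $J_n$ is invertible whether or not the chain is ergodic.

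We need two further properties of the information. First,

$$I_n(g,m)=\min_{c\in\mathbb R}m(g-c)^2+(n-1)\min_u\int m(dx,dy)\{g(x,y)-u(x)\}^2 .$$

We use this formula to define $I_n$ for uncentred symmetric $g$ as well. It is unchanged if a constant is added to $g$, and

$$m'\le c\,m\quad\text{implies}\quad I_n(g,m')\le c\,I_n(g,m).\tag{2.5}$$

Second, let $g\in G$ with $|g|\le c<1$, and let $m'=(1+g)m$. Bounding both relative entropies on the right of (2.3) by chi-square distances gives

$$K(P_{m'}|P_m)\le\pi r^2+n\,\pi\Big(\frac{Qh^2}{1+r}\Big)\le\frac{I_n(g,m)}{1-c}.\tag{2.6}$$

For $f\in L_2(m)$ put $f_0=f_s-mf\in G$, and define the *information bound*

$$b_n(f)=\langle f_0,J_n^{-1}f_0\rangle.$$

Finally, let

$$c_*=\sup_{\tau>0}\rho(\tau),\qquad \rho(\tau)=\Big(1+\frac2\tau\Big)\Big(1-\frac{1-e^{-\tau}}\tau\Big).$$

Numerically $c_*=1.139\ldots$, attained near $\tau=2.69$. The proofs use only $9/8<c_*<6/5$. These inequalities follow from $\rho(2)=1+e^{-2}$ and

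$$\rho(\tau)=1+\tau^{-2}\int_0^\tau(\tau-s)se^{-s}\,ds\le1+\frac1{2e}.$$

**Lemma 1.** *For all $n$, all $m\in\mathcal M$ and all $f\in L_2(m)$,*

$$\operatorname{var}_mE_n^sf\le c_*\,b_n(f).$$

*No smaller constant is valid for all $n$, even for chains with two states.*

The proof is given in Section 5.

## 3. Unbiased estimators

Call $T=T(X_0,\dots,X_n)$ *unbiased* if $\mathbb E_{m'}T=m'f$ for every $m'\in\mathcal M$ with $f\in L_1(m')$. Besides $E_n^sf$, the end-corrected estimators

$$T_r=E_n^sf+\tfrac12\{r(X_0)+r(X_n)\}-E_n^sr\tag{3.1}$$

are unbiased for all bounded $r$. We show that they suffice to reach the smallest variance at any given chain. The best $r$ depends on that chain.

**Theorem 1.** *Let $n\ge1$, $m\in\mathcal M$ and $f\in L_2(m)$. Then*

$$\inf\{\operatorname{var}_mT:\ T\text{ unbiased}\}=b_n(f),$$

*and the infimum is attained if $f$ is bounded. Hence every unbiased estimator $T$ satisfies*

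$$\operatorname{var}_mE_n^sf\le c_*\operatorname{var}_mT,$$

*and $c_*$ is the smallest constant for which this holds for all $n$, $m$ and $f$.*

**Proof.** Let $T$ be unbiased with finite variance under $P_m$, and let $g\in G$ be bounded. For small $t$, the likelihood ratio (2.2) of $(1+tg)m$ has a uniformly bounded derivative in $t$. Differentiating the unbiasedness relation gives $\mathbb E_m(TS_g)=\langle f_0,g\rangle$. By the Schwarz inequality,

$$\langle f_0,g\rangle^2\le\langle g,J_ng\rangle\operatorname{var}_mT .$$

Letting $g$ tend to $J_n^{-1}f_0$, we obtain $\operatorname{var}_mT\ge b_n(f)$.

Now take $g=J_n^{-1}f_0$ and $r=Qg$. Then $ng=f_0+(n-1)Cg$ and $E_n^sCg=E_n^sr$. By (2.4) and (2.1),

$$S_g=E_n^sf_0+(n-1)E_n^sr-\sum_{i=1}^{n-1}r(X_i)=T_r-mf\qquad P_m\text{-a.s.}$$

Hence $T_r$ has variance $\langle g,J_ng\rangle=b_n(f)$. Truncating $r$ gives unbiased estimators whose variances tend to $b_n(f)$.

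If $f$ is bounded, no truncation is needed, because

$$g=\frac1n\sum_{k\ge0}\Big(1-\frac1n\Big)^kC^kf_0$$

and $C$ is a contraction in $L_\infty(m)$. The remaining assertions follow from Lemma 1. $\square$

**Remark.** If $f$ is symmetric, or depends on one argument only, then (3.1) is unbiased for every stationary sequence. For such $f$, at a reversible chain, knowledge of reversibility or of the Markov property does not lower the bound at any sample size. This is an exact counterpart of the asymptotic observation of Greenwood and Wefelmeyer (1999) on functions of one argument.

Symmetrizing matters even for those functions. Let the chain alternate between $1$ and $-1$, and let $f(y)=y$. Then $E_n^sf=0$, while an ordinary average of an odd number of observations has positive variance.

**Remark.** Suppose that we observe many independent stationary runs of fixed length $n$. The proof shows that $S_g$ with $g=J_n^{-1}f_0$ is the canonical gradient of $mf$ in this experiment. By the convolution theorem, the pooled symmetrized estimator has asymptotic efficiency at least $1/c_*$ among all regular estimators, unbiased or not.

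We turn to general losses. Instead of an information inequality, we use an identity which expresses $E_n^sf$ through copies of an arbitrary unbiased estimator.

Let $f$ and $T$ take values in a real vector space $\mathcal B$. We need unbiasedness only in the form

$$\mathbb E_{m'}T=m'f\qquad\text{for all finitely supported }m'\in\mathcal M,\tag{3.2}$$

where both sides are finite sums. Call $T$ *unbiased for functions of reversible chains* if

$$\mathbb E\,T(\psi(Y_0),\dots,\psi(Y_n))=\mathbb E f(\psi(Y_0),\psi(Y_1))$$

for every stationary reversible chain $(Y_i)$ on a finite set and every map $\psi$ of this set into $\mathcal X$. The estimators (3.1) have this property.

A *word* is a finite sequence $w=(w_0,\dots,w_k)$ of states. Call it *simple* if each of its letters occupies a single block of consecutive positions. Its *windows* are the subwords $(w_i,\dots,w_{i+n})$ for $0\le i\le k-n$. For a function $D$ on $\mathcal X^{n+1}$, write $D[w]$ for the sum of $D$ over the windows of $w$.

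**Lemma 2.** *Let $D:\mathcal X^{n+1}\to\mathcal B$ be invariant under reversal of its arguments, with $\mathbb E_{m'}D=0$ for all finitely supported $m'\in\mathcal M$. For each $o\in\mathcal X$ there is a function $\gamma:\mathcal X^n\to\mathcal B$ such that*

$$D[w]=\gamma(w_{n-1},\dots,w_0)+\gamma(w_{k-n+1},\dots,w_k)$$

*for every simple word $w$ which has $k\ge n-1$ and does not contain $o$.*

Lemma 2 is proved in Section 5. It says that $D[w]$ depends only on the two ends of $w$, each read outwards.

**Theorem 2.** *Let $n\ge1$ and $m=\pi\otimes Q\in\mathcal M$. Assume one of the following conditions.*

(a) *$T$ satisfies (3.2), $\mathcal X$ is infinite, and $Q(x,\{y\})=0$ whenever $y\ne x$.*

(b) *$T$ is unbiased for functions of reversible chains.*

*Then, for every even convex function $\ell:\mathcal B\to[0,\infty]$ and every $\theta\in\mathcal B$,*

$$\mathbb E_m\,\ell\Big(\frac{E_n^sf-\theta}{3-2/n}\Big)\le\mathbb E_m\,\ell(T-\theta),$$

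*provided that both integrands are measurable.*

**Proof.** We attach four arms to the observed path, two at each end. Given $X_0,\dots,X_n$, let $U,U',V,V'$ be independent runs of $n-1$ steps of $Q$, with $U_0=U_0'=X_0$ and $V_0=V_0'=X_n$. Form the words

$$\begin{aligned}
w^1&=(U_{n-1},\dots,U_1,X_0,\dots,X_n,V_1,\dots,V_{n-1}),\\
w^2&=(U'_{n-1},\dots,U'_1,X_0,\dots,X_n,V'_1,\dots,V'_{n-1}),\\
w^3&=(U_{n-1},\dots,U_1,X_0,U'_1,\dots,U'_{n-1}),\\
w^4&=(V_{n-1},\dots,V_1,X_n,V'_1,\dots,V'_{n-1}).
\end{aligned}$$

By reversibility, each word is a stationary run of the chain. Hence each window, read in either direction, has law $P_m$. For a function $D$ on $\mathcal X^{n+1}$ put

$$\Delta D=D[w^1]+D[w^2]-D[w^3]-D[w^4].$$

Let $T^s$ be the average of $T$ over the two directions of reading, and take $D=T^s-E_n^sf$. We claim that $\Delta D=0$ almost surely.

Under (a), the chain almost surely never returns to a state that it has left, so the four words are simple. For each realization choose a state $o$ which occurs in none of them. Lemma 2 gives

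$$\Delta D=\{\gamma(U)+\gamma(V)\}+\{\gamma(U')+\gamma(V')\}-\{\gamma(U)+\gamma(U')\}-\{\gamma(V)+\gamma(V')\}=0.$$

Under (b), regard $T$ and $f$ as functions of states in $\mathcal X\times\mathbb N$ which ignore the second coordinate. They satisfy (3.2) on this larger space. Mark the vertices of the path and the arms by distinct integers. The four words become simple, and the same calculation applies.

Next we calculate $\Delta(E_n^sf)$. Each transition of $X_0,\dots,X_n$ lies in $n$ windows of $w^1$ and in $n$ windows of $w^2$. The $j$th transition of an arm lies in $n-j$ windows of each of the two words containing that arm, and these two words have opposite signs. Hence $\Delta(E_n^sf)=2nE_n^sf$. Together with $\Delta D=0$ this gives

$$E_n^sf=\frac1{2n}\big\{T^s[w^1]+T^s[w^2]-T^s[w^3]-T^s[w^4]\big\}\qquad\text{a.s.}\tag{3.3}$$

The words $w^1,w^2$ have $2n-1$ windows each, and $w^3,w^4$ have $n-1$ each. So (3.3) has the form $E_n^sf=\sum c_iT_i$, where each $T_i$ is $T$ evaluated at a path with law $P_m$, and

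$$\sum c_i=1,\qquad\sum|c_i|=3-2/n.$$

Therefore $E_n^sf-\theta=\sum c_i(T_i-\theta)$. Since $\ell$ is even and convex,

$$\ell\Big(\frac{E_n^sf-\theta}{3-2/n}\Big)\le\sum\frac{|c_i|}{3-2/n}\,\ell(T_i-\theta).$$

Take expectations. $\square$

**Example.** The condition on $Q$ in (a) holds for discretely observed reversible diffusions with transition densities, and for Metropolis–Hastings samplers with atomless proposals. Let $\mathcal B$ be the space of finite signed measures on $\mathcal X^2$, and take $f(x,y)=\delta_{(x,y)}$ and $\theta=m$. Then $E_n^sf$ is the symmetrized empirical measure. Its distance from $m$ has $L_p$ norm at most three times that of any unbiased estimator of $m$. This holds simultaneously for all $p\ge1$ and all distances given by seminorms, such as the Kolmogorov, Kantorovich and kernel distances.

## 4. Dropping unbiasedness

For $m\in\mathcal M$ consider the neighbourhood

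$$N(m)=\{(1+w)m\in\mathcal M:\ |w|\le\tfrac12\}.$$

The chains in $N(m)$ have the same possible transitions as $m$, and their Poincaré constants differ from that of $m$ by at most a factor 3. The competing estimator in the next theorem may use the centre $m$.

**Theorem 3.** *Let $n\ge1$, $m\in\mathcal M$ and $f\in L_1(m)$. Every estimator $T$ satisfies*

$$\sup_{m'\in N(m)}\mathbb E_{m'}|E_n^sf-m'f|\le70\sup_{m'\in N(m)}\mathbb E_{m'}|T-m'f|.$$

**Proof.** We use Le Cam's two-point method, as in Donoho and Liu (1991). The direction of the perturbation is obtained from the sign of the error of $E_n^sf$.

Fix $m'=(1+w)m$ in $N(m)$. Put $R=\mathbb E_{m'}|E_n^sf-m'f|$ and $\xi=\operatorname{sign}(E_n^sf-m'f)$. Let $g$ be the symmetrization of

$$(x,y)\mapsto\frac1n\sum_{i=1}^n\mathbb E_{m'}(\xi\mid X_{i-1}=x,\,X_i=y).$$

Then $|g|\le1$, and

$$m'(ge)=\mathbb E_{m'}(\xi\,E_n^se)\qquad\text{for }e\in L_1(m').\tag{4.1}$$

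In particular, $\operatorname{cov}_{m'}(g,f)=R$.

Apply (4.1) and Lemma 1 to $e=J_n(g-m'g)$, with $J_n$ taken at $m'$. This function has mean 0 and $b_n(e)=I_n(g,m')$. Hence

$$I_n(g,m')=m'(ge)\le(\operatorname{var}_{m'}E_n^se)^{1/2}\le\{c_*I_n(g,m')\}^{1/2},$$

so that $I_n(g,m')\le c_*<6/5$.

Perturbations of $m'$ may leave $N(m)$, so we first move inwards. Put $m_s=(1+sw)m$. The function $\varphi(s)=\operatorname{cov}_{m_s}(g,f)$ is a polynomial of degree at most two. By interpolation,

$$R=\varphi(1)=\tfrac{15}8\varphi(\tfrac23)-\tfrac54\varphi(0)+\tfrac38\varphi(-\tfrac23).$$

Hence $|\varphi(s)|\ge2R/7$ for some $s\in\{-\frac23,0,\frac23\}$. For this $s$ we have $m_s\le\frac83m'$, and (2.5) gives $I_n(g,m_s)\le16/5$.

With $t=1/16$, put

$$m_\pm=\{1\pm t(g-m_sg)\}m_s.$$

The $m$ densities of these measures lie between $\frac23\cdot\frac78$ and $\frac43\cdot\frac98$, so $m_\pm\in N(m)$. By (2.6),

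$$K(P_{m_\pm}|P_{m_s})\le\frac{16t^2}{5(1-2t)}=\frac1{70}.$$

By Pinsker's inequality, the total variation distance $\delta$ between $P_{m_+}$ and $P_{m_-}$ is at most $2/\sqrt{140}<0.17$. Also $|m_+f-m_-f|=2t|\varphi(s)|\ge R/28$. Therefore

$$\max_\pm\mathbb E_{m_\pm}|T-m_\pm f|\ge\tfrac12|m_+f-m_-f|(1-\delta)\ge\frac{0.83}{56}R\ge\frac R{70}.$$

Since $m'\in N(m)$ was arbitrary, the theorem follows. $\square$

**Remark.** Absolute error cannot be replaced by squared error, even for independent observations. Let $f$ be the indicator of a set of probability $p\ll1/n$. The constant estimator $p$ has squared error at most $p^2/4$ on $N(m)$, whereas $E_n^sf$ has variance of order $p/n$.

**Remark.** Suppose that the chain starts from a fixed law $\nu\le\kappa\pi$ instead of its invariant law. Then Theorem 3 holds with constant $70(2\kappa)^{3/2}$. Indeed, $\nu\le2\kappa\pi'$ throughout $N(m)$. So the risk of $E_n^sf$ and the relative entropies in the proof grow by at most a factor $2\kappa$, and we take $t=(2\kappa)^{-1/2}/16$.

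The step from $\xi$ to $g$ in (4.1) turns a perturbation of the path law into a perturbation within the model. The next lemma is a nonlinear version of this step. It is proved in Section 5.

**Lemma 3.** *Let $P'$ be any law on $\mathcal X^{n+1}$ with bounded $P_m$ density. Define $m'\in\mathcal M$ by $m'e=\int E_n^se\,dP'$ for bounded $e$. Then $m'$ has a bounded $m$ density, and*

$$K(P_{m'}|P_m)\le(2-1/n)\,K(P'|P_m).$$

We apply it to a conditional law, as Csiszár (1984) does for independent observations.

**Theorem 4.** *Let $n\ge1$, $m\in\mathcal M$, $f\in L_1(m)$ and $a\in\mathbb R$, with $p=P_m(E_n^sf\ge a)>0$. Then there is $m'\in\mathcal M$ with bounded $m$ density such that*

$$m'f\ge a\qquad\text{and}\qquad K(P_{m'}|P_m)\le(2-1/n)\log(1/p).\tag{4.2}$$

*For each $n\ge2$, the factor $2-1/n$ is the smallest possible.*

*Moreover, let $\beta>0$, and let $T$ satisfy $P_{m'}(T\ge m'f)\ge\beta$ for all $m'\in\mathcal M$ with bounded $m$ density. Then*

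$$P_m(T\ge a)\ge(p^2/2)^{1/\beta}.$$

The condition on $T$ covers upper confidence bounds and, for $\beta=\frac12$, median unbiased estimators. Lower tails are treated by changing signs.

**Proof.** Let $P'$ be $P_m$ conditioned on $\{E_n^sf\ge a\}$. Then $K(P'|P_m)=\log(1/p)$, and the measure $m'$ of Lemma 3 has $m'f=\int E_n^sf\,dP'\ge a$. This proves (4.2).

For this $m'$ we have $P_{m'}(T\ge a)\ge\beta$. Restricting both laws to the partition generated by $\{T\ge a\}$ gives

$$2\log(1/p)\ge K(P_{m'}|P_m)\ge\beta\log\frac1{P_m(T\ge a)}-\log2,$$

which is the last assertion.

For sharpness take $\mathcal X=\{0,1\}$ and $m(0,1)=m(1,0)=m(1,1)=\varepsilon$, and let $\varepsilon\to0$ with $n$ fixed. A path with $k$ blocks of ones has probability of exact order $\varepsilon^k$. Under $P_{m'}$ the expected number of such blocks is $m'f$, where $f(x,y)=x+n(1-x)y$. Hence, uniformly in $m'$,

$$K(P_{m'}|P_m)=m'f\,\log(1/\varepsilon)+O(1).$$

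On the path $(0,1,\dots,1,0)$ we have $E_n^sf=2-1/n$. For $a=2-1/n$ it follows that $\log(1/p)\le\log(1/\varepsilon)+O(1)$. On the other hand, $m'f\ge a$ forces

$$K(P_{m'}|P_m)\ge(2-1/n)\log(1/\varepsilon)-O(1).\qquad\square$$

**Example.** In the model of all stationary Markov chains, Theorems 1–3 fail for every estimator put in place of $E_n^sf$, whatever the constants.

Take the states $0,\dots,n,a,b$, and let $f$ be the indicator of $a$. Consider the stationary chains which move deterministically around the cycles $(0,\dots,n,a)$ and $(0,\dots,n,b)$. The expectations of $f$ are $1/(n+2)$ and $0$.

For each cycle there is a function $u$ such that $f(X_0)+u(X_1)-u(X_0)$ is constant along that cycle. This estimator is unbiased for all stationary sequences and has error 0 at that chain. The local minimax risk is also 0, since no other law with equal marginals is absolutely continuous with respect to the given $\pi\otimes Q$.

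Both chains, however, produce the path $(0,\dots,n)$ with positive probability. So no single estimator has error 0 at both.

We do not claim that the constants in Theorems 2 and 3 are sharp. Nor do we know whether Theorem 2 holds for all reversible chains under (3.2) alone.

## 5. Proofs of the lemmas

**Proof of Lemma 1.** We use a spectral representation, as Kipnis and Varadhan (1986) do for functions of one argument. Put $\Lambda=2C-I$, and let $\mu$ be the spectral measure of $f_0$ for $\Lambda$. It is carried by $[-1,1]$.

For $g\in G$ we have $Q(Cg)=\frac12\{Qg+Q(Qg)\}$, and hence $Q(\Lambda g)=Q(Qg)$. Since $f_0$ and $m$ are symmetric, the conditional expectation of $f_0(X_0,X_1)$ given $X_1$ is $Qf_0(X_1)$. Thus, for $k\ge1$,

$$\mathbb E_m\{f_0(X_0,X_1)f_0(X_k,X_{k+1})\}=\pi\{Qf_0\cdot Q(\Lambda^{k-1}f_0)\}=\langle f_0,C\Lambda^{k-1}f_0\rangle .$$

It follows that

$$\operatorname{var}_mE_n^sf=\int v_n\,d\mu,\qquad b_n(f)=\int\frac{d\mu}{j_n},$$

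with

$$v_n(\lambda)=\frac1n+\frac{1+\lambda}{n^2}\sum_{k=1}^{n-1}(n-k)\lambda^{k-1},\qquad j_n(\lambda)=\frac{n(1-\lambda)+1+\lambda}2 .$$

It suffices to show that $v_nj_n\le c_*$ on $[-1,1]$. At $\lambda=\pm1$ the product is 1. For $|\lambda|<1$ put $\tau=2n(1-\lambda)/(1+\lambda)$. The sum in $v_n$ equals $\{n(1-\lambda)-1+\lambda^n\}/(1-\lambda)^2$, so

$$v_n(\lambda)=\frac2{n(1-\lambda)}\Big(1-\frac{1-\lambda^n}\tau\Big),\qquad j_n(\lambda)=\frac{n(1-\lambda)}2\Big(1+\frac2\tau\Big),\tag{5.1}$$

and

$$v_nj_n=\Big(1+\frac2\tau\Big)\Big(1-\frac{1-\lambda^n}\tau\Big)=1+\frac{1+\lambda^n}\tau-\frac{2(1-\lambda^n)}{\tau^2}.\tag{5.2}$$

We have $\lambda=(1-z)/(1+z)$ with $z=\tau/2n$, and $(1-z)/(1+z)\le e^{-2z}$ for $z\ge0$. There are three cases.

- If $\lambda\ge0$ or $n$ is odd, then $\lambda^n\le e^{-\tau}$, and (5.2) is at most $\rho(\tau)$.
- If $\lambda<0$ and $n\ge4$, then (5.2) is at most $1+(1-\lambda)/\tau=1+(1+\lambda)/2n\le9/8$.
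- If $n=2$, then $v_2j_2=(9-\lambda^2)/8\le9/8$.

This proves the inequality.

For sharpness take the chain on $\{-1,1\}$ with uniform marginal and correlation $\lambda$, and let $f(x,y)=y$. Then $f_0(x,y)=\frac12(x+y)$ and $\Lambda f_0=\lambda f_0$. So the ratio of $\operatorname{var}_mE_n^sf$ to $b_n(f)$ is (5.2). Keep $\tau$ fixed and let $n\to\infty$. Then $\lambda^n\to e^{-\tau}$, and the ratio tends to $\rho(\tau)$. $\square$

**Remark.** Suppose that $\sigma^2=\int2(1-\lambda)^{-1}\mu(d\lambda)$ is finite, as it is for chains with a spectral gap. By (5.1) and dominated convergence, both $n\operatorname{var}_mE_n^sf$ and $nb_n(f)$ tend to $\sigma^2$. This is the asymptotic variance bound of Greenwood and Wefelmeyer (1999).

**Proof of Lemma 2.** Applying linear functionals, we may assume that $D$ is real-valued, since the function $\gamma$ below is linear in $D$.

Append $n$ copies of $o$ to $w$, and regard the result as a cyclic word $z$ of length $N=k+1+n\ge n+1$. Let $F$ be its set of letters, which has at least two elements. We show that

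$$\sum_{i=0}^{N-1}D(z_i,\dots,z_{i+n})=0,\tag{5.3}$$

with indices taken modulo $N$. As in Halmos (1946), the idea is to compare coefficients in a polynomial identity. Here the likelihood is not a polynomial, and we first remove its denominators.

Let $M$ be a symmetric $F\times F$ matrix with positive entries and row sums $M(x)$. After normalization it is an element of $\mathcal M$, so

$$\sum_{x\in F^{n+1}}D(x)\,\frac{\prod_{i=1}^nM(x_{i-1},x_i)}{\prod_{i=1}^{n-1}M(x_i)}=0.\tag{5.4}$$

The left-hand side is a rational function of $M$ which vanishes on an open set. Hence (5.4) holds for every real symmetric $M$ with non-zero row sums.

Let $A$ be a real symmetric matrix with non-zero eigenvalues and an orthonormal basis of eigenvectors without zero entries. For such an eigenvector $\phi$, with eigenvalue $\lambda$, take $M(x,y)=\phi(x)A(x,y)\phi(y)$. Its row sums are $\lambda\phi(x)^2$, and (5.4) becomes

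$$\sum_{x\in F^{n+1}}D(x)\,\phi(x_0)\phi(x_n)\prod_{i=1}^nA(x_{i-1},x_i)=0.$$

Multiply by $\lambda^{N-n}$ and sum over the basis. This replaces $\phi(x_0)\phi(x_n)$ by $A^{N-n}(x_n,x_0)$. With $x_N=x_0$ we obtain

$$\sum_{x\in F^N}D(x_0,\dots,x_n)\prod_{i=1}^NA(x_{i-1},x_i)=0.\tag{5.5}$$

Orthogonal matrices with a zero entry form a Haar null set. So the matrices $A$ considered are dense among the symmetric matrices, and (5.5) is a polynomial identity in the variables $A(x,y)=A(y,x)$.

Consider the coefficient of the monomial $\prod_{i=1}^NA(z_{i-1},z_i)$. It is the sum of $D(x_0,\dots,x_n)$ over the closed walks which use each undirected edge and each loop as often as $z$ does. Each letter of $z$ occupies a single block. If $F$ has at least three elements, the edges other than loops form a cycle, and each is used once. The walks in question are then the $N$ rotations of $z$ and the $N$ rotations of its reversal. If $F$ has two elements, they are just the $N$ rotations of $z$. Since $D$ is invariant under reversal, the coefficient is once or twice the sum in (5.3). This proves (5.3).

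The $N$ cyclic windows of $z$ consist of the windows of $w$, the $n$ windows that run from $w$ into the block of $o$'s, and the $n$ windows that start in this block. Reverse the windows of the last group. Then (5.3) is the assertion of the lemma, with

$$\gamma(u_1,\dots,u_n)=-\sum_{j=1}^nD(u_j,\dots,u_n,\underbrace{o,\dots,o}_{j}).\qquad\square$$

**Proof of Lemma 3.** Let $\pi_i$, $m_i$ and $\bar m_i$ be the laws of $X_i$, $(X_{i-1},X_i)$ and $(X_i,X_{i-1})$ under $P'$. They have bounded densities with respect to $\pi$ or $m$, and

$$m'=\frac1{2n}\sum_{i=1}^n(m_i+\bar m_i).$$

Hence $m'$ has a bounded density, and all relative entropies below are finite. Write $K'=K(P'|P_m)$ and $K_i=K(\pi_i|\pi)$, and note that $K_i\le K'$.

The inhomogeneous Markov chain with successive pair laws $m_1,\dots,m_n$ has $P_m$ density

$$L=\prod_{i=1}^n\frac{dm_i}{dm}(X_{i-1},X_i)\Big/\prod_{i=1}^{n-1}\frac{d\pi_i}{d\pi}(X_i).$$

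By Jensen's inequality,

$$K'\ge\int\log L\,dP'=\sum_{i=1}^nK(m_i|m)-\sum_{i=1}^{n-1}K_i.\tag{5.6}$$

For a law $\eta$ on $\mathcal X^2$ with bounded $m$ density and first marginal $\eta_1$, put

$$\Gamma(\eta)=K(\eta|\eta_1\otimes Q)=K(\eta|m)-K(\eta_1|\pi).$$

By joint convexity of relative entropy, $\Gamma$ is convex. Since $m$ is symmetric, $K(\bar m_i|m)=K(m_i|m)$. So (5.6) gives

$$K'\ge\frac12\sum_{i=1}^n\{\Gamma(m_i)+\Gamma(\bar m_i)\}+\frac{K_0+K_n}2\ge n\Gamma(m')+\frac{K_0+K_n}2.\tag{5.7}$$

By convexity again, the marginal $\pi'$ of $m'$ satisfies

$$K(\pi'|\pi)\le\frac1n\Big(\frac{K_0+K_n}2+\sum_{i=1}^{n-1}K_i\Big)\le\frac{K_0+K_n}2+\Big(1-\frac1n\Big)K'.\tag{5.8}$$

Combining (2.3), (5.7) and (5.8), we obtain

$$K(P_{m'}|P_m)=K(\pi'|\pi)+n\Gamma(m')\le(2-1/n)K'.\qquad\square$$

## References

Bickel, P.J. (1993) Estimation in semiparametric models. In C.R. Rao (ed.), *Multivariate Analysis: Future Directions*, pp. 55–73. Amsterdam: North-Holland.

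Chipman, J.S., Kadiyala, K.R., Madansky, A. and Pratt, J.W. (1968) Efficiency of the sample mean when residuals follow a first-order stationary Markoff process. *J. Amer. Statist. Assoc.*, **63**, 1237–1246.

Csiszár, I. (1984) Sanov property, generalized *I*-projection and a conditional limit theorem. *Ann. Probab.*, **12**, 768–793.

Donoho, D.L. and Liu, R.C. (1991) Geometrizing rates of convergence, II. *Ann. Statist.*, **19**, 633–667.

Fan, L. and Glynn, P.W. (2026) Statistical inference for Markov chains with known structure. Preprint, arXiv:2612.43484.

Greenwood, P.E. and Wefelmeyer, W. (1995) Efficiency of empirical estimators for Markov chains. *Ann. Statist.*, **23**, 132–143.

Greenwood, P.E. and Wefelmeyer, W. (1999) Reversible Markov chains and optimality of symmetrized empirical estimators. *Bernoulli*, **5**, 109–123.

Halmos, P.R. (1946) The theory of unbiased estimation. *Ann. Math. Statist.*, **17**, 34–43.

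Kessler, M., Schick, A. and Wefelmeyer, W. (2001) The information in the marginal law of a Markov chain. *Bernoulli*, **7**, 243–266.

Kipnis, C. and Varadhan, S.R.S. (1986) Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.*, **104**, 1–19.

Lezaud, P. (1998) Chernoff-type bound for finite Markov chains. *Ann. Appl. Probab.*, **8**, 849–867.

Penev, S. (1991) Efficient estimation of the stationary distribution for exponentially ergodic Markov chains. *J. Statist. Plann. Inference*, **27**, 105–123.

Rudolf, D. (2012) Explicit error bounds for Markov chain Monte Carlo. *Dissertationes Math.*, **485**, 1–93.

Wu, L. (2000) A deviation inequality for non-reversible Markov processes. *Ann. Inst. H. Poincaré Probab. Statist.*, **36**, 435–445.
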